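# SQP without Smoothing for Mathematical Programs with Nonlinear Complementarity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A complementarity constraint can be replaced by a nonsmooth equation, and global convergence proofs for sequential quadratic programming (SQP) usually smooth this equation first. We ask whether that is necessary. Suppose the NCP function is convex and is differentiable outside the nonnegative quadrant, as the Fischer–Burmeister function is. Start every complementary pair outside the quadrant, and refuse any full step that lands on it. Then every accumulation point of ordinary line search SQP is C-stationary, with no smoothing and no strict complementarity. We assume only feasible subproblems, uniformly bounded and positive definite Hessian approximations, and an eventually constant penalty parameter. For convex, positively homogeneous NCP functions the differentiability condition is also necessary. The same argument removes the nondegeneracy assumption from the implicit smooth SQP method of Jiang and Ralph. For the Fischer–Burmeister function with $m$ pairs, Lipschitz derivatives, an objective bounded below and an adequate fixed penalty parameter, a Goldstein line search reaches accuracy $\varepsilon$ in $O(m\varepsilon^{-4})$ iterations. A damped variant needs $O(\sqrt m\,\varepsilon^{-3})$. Both orders are sharp for these methods.

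**Key Words.** Mathematical programs with equilibrium constraints, sequential quadratic programming, Fischer–Burmeister function, exact penalty, global convergence, iteration complexity.

**AMS Subject Classifications.** 90C33, 90C55, 65K05.

## 1 Introduction

Mathematical programs with equilibrium constraints (MPEC) arise when a decision must anticipate the outcome of a game or of a second optimization problem; see [20]. We consider

$$
\min_{x,y}\ f(x,y)\quad\text{subject to}\quad g(x,y)\ge0,\quad 0\le F(x,y)\perp y\ge0, \tag{1}
$$

where $f$, $g$ and $F$ are continuously differentiable maps from $\mathbb R^{n+m}$ to $\mathbb R$, $\mathbb R^l$ and $\mathbb R^m$. An NCP function is a function $\phi:\mathbb R^2\to\mathbb R$ whose zero set is the boundary of $\mathbb R^2_+$. Any such function turns (1) into

$$
\begin{array}{rl}
\min\limits_{x,y,w}& f(x,y)\\
\text{subject to}& g(x,y)\ge0,\quad F(x,y)-w=0,\\
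&\phi(y_i,w_i)=0,\quad i=1,\dots,m.
\end{array}\tag{2}
$$

A standard choice is the Fischer–Burmeister function $\phi_{\rm FB}(a,b)=\sqrt{a^2+b^2}-a-b$ of [9].

Line search methods can jam at kinks, so it is customary to replace $\phi$ by a function $\psi(a,b,\mu)$ that is smooth for $\mu\ne0$ and equals $\phi$ for $\mu=0$ [8, 11, 15]. Jiang and Ralph [15] give two SQP methods of this kind. Their implicit method treats $\mu$ as a variable and replaces the last line of (2) by

$$
\psi(y_i,w_i,\mu)=0,\quad i=1,\dots,m,\qquad e^\mu-1=0. \tag{3}
$$

Its convergence theorem needs smoothness at the accumulation point, which is obtained from lower-level nondegeneracy ($y_i\ne w_i$ for all $i$). Their explicit method avoids this assumption by controlling $\mu$ separately, and yields stationarity along a selected subsequence.

The appendix of the manuscript of [15] also describes the underlying SQP method for smooth programs. What happens if that method is simply applied to (2)?

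The answer depends on $\phi$ and on the side from which the constraint is approached. For $\delta>0$, the level curve $\phi_{\rm FB}=\delta$ is a branch of the hyperbola $(a+\delta)(b+\delta)=\delta^2/2$. A positive residual is therefore already a smoothing parameter. By convexity, an SQP step of size $t$ retains at least the fraction $1-t$ of this residual. Jamming forces the step sizes to be summable, and summable steps keep the residual away from zero. So the method could only jam at a point of smoothness, which is impossible.

Our results are as follows.

- **Convergence.** Under the standing assumptions of exact penalty SQP, every accumulation point is C-stationary, provided that $\phi$ is convex, $\phi$ is differentiable outside $\mathbb R^2_+$, and all pairs start outside $\mathbb R^2_+$ (Corollary 4.3). The same theorem gives convergence of the implicit method of [15] without nondegeneracy (Corollary 4.4).
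- **Characterization.** If a convex, positively homogeneous NCP function has a kink outside $\mathbb R^2_+$, the method fails on a problem with linear data (Theorem 5.1). This separates the Fischer–Burmeister function from the min function, which the smoothing theory treats alike.
- **Complexity.** With a Goldstein line search, a fixed penalty parameter and the regularity conditions of Section 6, we obtain the sharp iteration bounds $O(m\varepsilon^{-4})$ and, with damping, $O(\sqrt m\,\varepsilon^{-3})$. With the Armijo rule and varying Hessian approximations, the count can be exponential.

The closest later convergence theorem that we know is that of Xu, Ye and Zhang [26]. It extends explicit smoothing SQP to Lipschitz programs, again along a selected subsequence. Curtis and Overton [7] obtain convergence with probability one by gradient sampling. For SQP without regularization, Fletcher, Leyffer, Ralph and Scholtes [10] and Leyffer [19] prove local convergence, the latter using NCP functions. Lämmel and Shikhman [18] compare a max-type nonsmooth formulation with its regularization numerically. Complexity bounds for a smoothed augmented Lagrangian method appear in [25]. Methods with combinatorial subproblems reach stronger kinds of stationarity [2, 21], and we do not improve on them in that respect. We know of no earlier global convergence theorem covering degenerate limits, and no iteration bound, for ordinary SQP on (2).

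Several ingredients have precedents. The factor $1-t$ in the residual is familiar from infeasible interior-point methods [17]. Noninterior and smoothing Newton methods exploit the level sets and sign preservation of smoothing functions [3, 14, 22]. The path length argument in Theorem 4.2 is adapted from trust-region theory [6].

Sections 2 and 3 prepare the reformulation. Section 4 proves convergence, Section 5 shows that the conditions on $\phi$ and on the start are needed, and Section 6 gives the iteration bounds. Section 7 checks the assumptions for particular functions.

As for notation, $\|\cdot\|$ is the Euclidean norm, $z_-=\max\{-z,0\}$ componentwise, $h'$ is a Jacobian, and $\partial$ is the Clarke generalized gradient or Jacobian [5]. We put $\Omega=\mathbb R^2\setminus\mathbb R^2_+$ and $v_i=(y_i,w_i)$. The components of a direction $d$ are written $dx$, $dy$, $dw$ and $dv_i$.

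## 2 Preliminaries on Nonsmooth Programs

Consider

$$
\min_u\ f(u)\quad\text{subject to}\quad g(u)\ge0,\quad h(u)=0, \tag{4}
$$

where $f$ and $g$ are continuously differentiable and $h$ is locally Lipschitz.

**Definition 2.1** *A point $u^*$ is a generalized stationary point of (4) if there are $\lambda_g$, $\lambda_h$ and $V\in\partial h(u^*)$ such that*

$$
\nabla f(u^*)-g'(u^*)^T\lambda_g+V^T\lambda_h=0,\qquad 0\le g(u^*)\perp\lambda_g\ge0,\qquad h(u^*)=0.
$$

The following structural condition takes the place of smoothing.

**(S)** There is a nonempty index set $J$ such that $h_j$ is convex for $j\in J$, and $h$ is continuously differentiable on $D=\{u: h_j(u)>0\ \text{for all } j\in J\}$.

The open set $D$ contains no feasible point, so (S) does not require differentiability at any solution.

## 3 Reformulation by Convex NCP Functions

We use two assumptions on $\phi$.

**(A1)** $\phi$ is a convex NCP function.

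**(A2)** $\phi$ is differentiable on $\Omega$.

**Lemma 3.1** *Suppose (A1) holds.*

*(i) $\phi$ is negative in the interior of $\mathbb R^2_+$ and positive on $\Omega$.*

*(ii) Every $\zeta\in\partial\phi(v)$ satisfies $\zeta\le0$. If $\phi(v)\ge0$ then $\zeta\ne0$, and if $\phi(v)=0$ then $\zeta^Tv=0$.*

**Proof.** (i) The quadrant is the convex hull of its boundary, so $\phi\le0$ there, and $\phi$ has no interior zero. For $v\in\Omega$, the open segment from $v$ to $(1,1)$ contains a zero of $\phi$. Convexity gives $\phi(v)>0$.

(ii) We have $\zeta^T(z-v)\le-\phi(v)$ for all $z\in\mathbb R^2_+$. Letting $z$ tend to infinity along the axes gives $\zeta\le0$. If $\phi(v)\ge0$, then $v$ is not a minimizer, so $\zeta\neq0$. If $\phi(v)=0$, then $v\ge0$, and $z=0$ gives $\zeta^Tv\ge0$. Hence $\zeta^Tv=0$. ∎

The gradient of a convex function is continuous on the set where it exists [23, Theorem 25.5]. So under (A1) and (A2), the program (2) satisfies (S) with

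$$D=\{(x,y,w): v_i\in\Omega\ \text{for all } i\}.$$

Any point with $w<0$ belongs to $D$.

A feasible point of (1) is *C-stationary* [24] if there are multipliers with $0\le g\perp\lambda_g\ge0$ and

$$
\nabla f-g'^T\lambda_g-F'^T\nu-(0,\pi)=0,\qquad \pi_iy_i=\nu_iF_i=0,\quad \pi_i\nu_i\ge0\quad\text{for all } i.
$$

The next two facts are standard.

**Proposition 3.2** *Under (A1), if $(x,y,w)$ is a generalized stationary point of (2), then $(x,y)$ is C-stationary.*

**Proof.** The row of $V$ belonging to $\phi(v_i)=0$ is given by some $\zeta_i\in\partial\phi(v_i)$. Let $\lambda_i$ be its multiplier and put $(\pi_i,\nu_i)=-\lambda_i\zeta_i$. The $w$-components of the stationarity equation show that $-\nu$ is the multiplier of $F-w=0$. The remaining conditions follow from Lemma 3.1(ii). ∎

**Lemma 3.3** *Let $A,B$ be diagonal with nonpositive entries. The matrix $\begin{pmatrix}N&-I\\A&B\end{pmatrix}$ is nonsingular if $N$ is a $P$-matrix and all $A_{ii}+B_{ii}<0$, or if $N$ is a $P_0$-matrix and all $A_{ii},B_{ii}<0$.*

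**Proof.** A null vector has the form $(s,Ns)$ with $A_{ii}s_i+B_{ii}(Ns)_i=0$. In the first case $s_i(Ns)_i\le0$ for all $i$. In the second, $s_i(Ns)_i<0$ whenever $s_i\ne0$. The respective matrix property forces $s=0$. ∎

## 4 Unsmoothed SQP

### 4.1 The Algorithm

Assume (S). At $u\in D$ we use the quadratic program (QP)

$$
\begin{array}{rl}
\min\limits_{d,\xi}&\nabla f(u)^Td+\frac12d^TWd+\rho\sum_i\xi_i\\
\text{subject to}& g(u)+g'(u)d\ge-\xi,\quad h(u)+h'(u)d=0,\quad \xi\ge0 .
\end{array}\tag{5}
$$

If $W$ is positive definite and (5) is feasible, it has a solution. The multiplier $\lambda=(\lambda_g,\lambda_h)$ satisfies

$$
\begin{gathered}
\nabla f+Wd-g'^T\lambda_g+h'^T\lambda_h=0,\qquad h+h'd=0,\\
0\le g+g'd+\xi\perp\lambda_g\ge0,\qquad 0\le\xi\perp\rho\mathbf 1-\lambda_g\ge0 .
\end{gathered}\tag{6}
$$

**Algorithm: Unsmoothed SQP**

**Step 0. (Initialization)** Choose $u^0\in D$, a symmetric positive definite $W_0$, positive numbers $\rho_{-1},\delta_1,\delta_2$, and $0<\sigma<\sigma'<1$, $\tau\in(0,1)$, $\bar t\in(0,1]$. Set $k=0$.

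**Step 1. (Search direction)** Solve (5) with $u=u^k$, $W=W_k$ and $\rho=\rho_{k-1}$, obtaining $d^k,\xi^k,\lambda^k$. Put $\Delta_k=(d^k)^TW_kd^k$.

**Step 2. (Penalty update)** Let $\tilde\rho_k=\rho_{k-1}$ if $\|\lambda^k\|_\infty\le\rho_{k-1}$, and $\tilde\rho_k=\|\lambda^k\|_\infty+\delta_1$ otherwise. Let $\rho_k=\tilde\rho_k$ if $\xi^k=0$, and $\rho_k=\tilde\rho_k+\delta_2$ otherwise. Define

$$\Theta_k(u)=f(u)+\rho_{k-1}\|g(u)_-\|_1+\tilde\rho_k\|h(u)\|_1 .$$

**Step 3. (Line search)** Call $t$ acceptable if $u^k+td^k\in D$ and

$$
\Theta_k(u^k+td^k)\le\Theta_k(u^k)-\sigma t\Delta_k. \tag{7}
$$

Under the *Armijo rule*, $t_k$ is the largest acceptable number among $\bar t,\bar t\tau,\bar t\tau^2,\dots$. Under the *Goldstein rule* [12], we require $\bar t<1$, and $t_k$ is any acceptable $t\in(0,\bar t]$ that equals $\bar t$ or satisfies

$$
\Theta_k(u^k+td^k)\ge\Theta_k(u^k)-\sigma' t\Delta_k. \tag{8}
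$$

**Step 4. (Update)** Put $u^{k+1}=u^k+t_kd^k$, choose a symmetric positive definite $W_{k+1}$, increase $k$ by one and go to Step 1.

**Remarks.**

(i) With the Armijo rule and $\bar t=1$, this is the variant of Han's method [13] used in [15], apart from the test $u^k+td^k\in D$.

(ii) By Lemma 4.1, that test can fail only for $t=1$. For $\phi_{\rm FB}$ it fails only if the full step puts some pair exactly at $(0,0)$, where the next QP would be undefined; see Example 7.1.

### 4.2 QP Steps and the Penalty Function

Define the linearization error

$$
\begin{aligned}
R_k(u,s)={}&|f(u+s)-f(u)-\nabla f(u)^Ts|+\rho_{k-1}\|g(u+s)-g(u)-g'(u)s\|_1\\
&+\tilde\rho_k\|h(u+s)-h(u)-h'(u)s\|_1 .
\end{aligned}
$$

**Lemma 4.1** *Suppose (S) holds, $u^k\in D$ and the QP at $u^k$ is feasible. Then for $t\in[0,1]$,*

$$
h_j(u^k+td^k)\ge(1-t)h_j(u^k),\qquad j\in J, \tag{9}
$$

$$
\Theta_k(u^k+td^k)\le\Theta_k(u^k)-t\Delta_k+R_k(u^k,td^k). \tag{10}
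$$

*Moreover, $d^k\ne0$ and Step 3 can be carried out under either rule.*

**Proof.** Inequality (9) follows from convexity and $h_j'(u^k)d^k=-h_j(u^k)$. The same equation shows that $d^k\ne0$.

Let $\ell(s)$ be the convex function obtained from $\Theta_k(u^k+s)$ by linearizing $f$, $g$ and $h$ at $u^k$. By (6), $(\lambda^k_g)_i$ lies in $[0,\rho_{k-1}]$. It equals $0$ when $g_i+g_i'd^k>0$, and it equals $\rho_{k-1}$ when $g_i+g_i'd^k<0$. Also $\|\lambda_h^k\|_\infty\le\tilde\rho_k$. Hence $-W_kd^k\in\partial\ell(d^k)$, and so $\ell(d^k)\le\ell(0)-\Delta_k$. Convexity gives $\ell(td^k)\le\ell(0)-t\Delta_k$, which implies (10).

Since $R_k(u^k,td^k)=o(t)$, all small $t>0$ are acceptable. If $\bar t<1$ is not acceptable, then by continuity (7) holds with equality at some $t\in(0,\bar t)$. This $t$ satisfies (8). ∎

### 4.3 Global Convergence without Lower-Level Nondegeneracy

We use the standing conditions of [15], with their two constraint conditions merged into (B4).

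**(B1)** $\alpha I\preceq W_k\preceq\beta I$ for all $k$, where $0<\alpha\le\beta$.

**(B2)** $\rho_k$ is constant for large $k$.

**(B3)** $\{u^k\}$ is bounded.

**(B4)** For each accumulation point $u^*$ and each $V\in\partial h(u^*)$, the matrix $V$ has full row rank, and some $\hat d$ satisfies $h(u^*)+V\hat d=0$ and $g(u^*)+g'(u^*)\hat d>0$.

**Theorem 4.2** *Suppose (S) and (B1) hold and each QP is feasible. Let either line search rule be used.*

*(i) If (B2) holds, every accumulation point of $\{u^k\}$ is a generalized stationary point of (4).*

*(ii) Conditions (B3) and (B4) imply (B2).*

**Proof.** (i) After discarding finitely many iterations, we have $\rho_{k-1}=\tilde\rho_k=\rho$, $\xi^k=0$ and $\|\lambda^k\|_\infty\le\rho$. Thus $\Theta_k=\Theta$ and $R_k=R$ do not depend on $k$. Let $u^*$ be an accumulation point. The decreasing sequence $\Theta(u^k)$ is bounded below by $\Theta(u^*)$, so (7) and (B1) give

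$$
\sum_k t_k\|d^k\|^2<\infty. \tag{11}
$$

We claim that $(u^k,d^k)\to(u^*,0)$ along a subsequence. Otherwise there is $\delta>0$ such that $\|d^k\|\ge\delta$ for all large $k$ in $\mathcal K=\{k:\|u^k-u^*\|\le\delta\}$. By (11), $\sum_{k\in\mathcal K}t_k\|d^k\|<\infty$.

Choose a large $k_0$ such that $\|u^{k_0}-u^*\|<\delta/2$ and the part of this sum with $k\ge k_0$ is less than $\delta/2$. By induction, every $k\ge k_0$ belongs to $\mathcal K$. Consequently

$$\sum_k t_k\|d^k\|<\infty,\qquad u^k\to u^*,\qquad \sum_k t_k<\infty .$$

Take $k_1$ such that $t_k\le1/2$ for $k\ge k_1$. Since $1-t\ge e^{-2t}$ on $[0,1/2]$, inequality (9) yields

$$
h_j(u^*)\ge h_j(u^{k_1})\exp\Big(-2\sum_{k\ge k_1}t_k\Big)>0,\qquad j\in J .
$$

So $u^*\in D$, and all problem functions are continuously differentiable near $u^*$.

For large $k$, inequality (8) holds at $t=s_k$, where $s_k=t_k$ under the Goldstein rule and $s_k=t_k/\tau$ under the Armijo rule. In the latter case the rejected step $s_k<1$ stays in $D$, so it must violate (7). Combining (8) and (10) gives

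$$
R(u^k,s_kd^k)\ge(1-\sigma')s_k\Delta_k\ge(1-\sigma')\alpha\delta\,\|s_kd^k\| .
$$

But $u^k\to u^*$ and $s_kd^k\to0$, so continuous differentiability gives $R(u^k,s_kd^k)=o(\|s_kd^k\|)$. This contradiction proves the claim.

Along a further subsequence, $\lambda^k$ converges and $h'(u^k)\to V\in\partial h(u^*)$. Taking limits in (6) proves (i).

(ii) This is the argument of [15], included for completeness. If (B2) fails, then $\rho_k\to\infty$, and $\|\lambda^k\|_\infty\ge\rho_{k-1}$ whenever $\rho_k>\rho_{k-1}$. Along a subsequence of these indices,

$$u^k\to u^*,\qquad h'(u^k)\to V\in\partial h(u^*),\qquad \lambda^k/\|\lambda^k\|_\infty\to\hat\lambda\ne0.$$

Take $\hat d$ from (B4). Since $V$ has full row rank, there are $\hat d^k\to\hat d$ such that $(\hat d^k,0)$ is feasible for the $k$th QP when $k$ is large. Comparing objective values shows that $d^k$ is bounded, so we may assume $d^k\to d^*$.

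From (6), $V(\hat d-d^*)=0$ and $g'(u^*)^T\hat\lambda_g=V^T\hat\lambda_h$. Hence $\hat\lambda_g^Tg'(u^*)(\hat d-d^*)=0$. If $(\hat\lambda_g)_i>0$, then $g_i(u^*)+g_i'(u^*)d^*\le0$, so $g_i'(u^*)(\hat d-d^*)>0$. It follows that $\hat\lambda_g=0$, and then $\hat\lambda_h=0$, a contradiction. ∎

**Corollary 4.3** *Suppose (A1), (A2) and (B1) hold. Apply the algorithm to (2) with $v_i^0\in\Omega$ for all $i$.*

*(i) If each QP is feasible and (B2) holds, every accumulation point gives a C-stationary point of (1). The QPs are feasible if $F_y'$ is everywhere a $P_0$-matrix and both partial derivatives of $\phi$ are negative on $\Omega$.*

*(ii) Suppose $F'_y$ is everywhere a $P$-matrix, and $g=g(x)$ is concave with $g(\hat x)>0$ for some $\hat x$. Then the QPs are feasible, and (B3) implies (B2).*

**Proof.** The QP is feasible whenever $h'(u^k)$ has full row rank. So (i) follows from Theorem 4.2, Proposition 3.2 and Lemma 3.3.

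In (ii), $\phi(v_i)\ge0$ at all iterates and accumulation points. By Lemmas 3.1 and 3.3, the $(y,w)$-columns of every element of $\partial h$ form a nonsingular matrix at these points. To verify (B4), take $dx=\hat x-x^*$ and solve for $(dy,dw)$. ∎

**Corollary 4.4** *Let $\psi$ be locally Lipschitz, and continuously differentiable where $\mu\neq0$. Run the implicit smooth SQP method of [15] with $\mu^0>0$. If its QPs are feasible and (B1), (B2) hold, then every accumulation point is a generalized stationary point of the program with constraints (3).*

**Proof.** The function $e^\mu-1$ is convex, so (S) holds with $D=\{\mu>0\}$. A full step gives $\mu+d\mu=\mu-1+e^{-\mu}>0$, so the test for $D$ never fails. The implicit method is therefore our algorithm with the Armijo rule and $\bar t=1$. ∎

Suppose also that $\psi(\cdot,\cdot,0)=\phi$ is an NCP function and that $\partial\psi(a,b,0)$ projects onto $\partial\phi(a,b)$. Then these accumulation points give generalized stationary points of (2), by [15, Proposition 3.2]. Thus the stationarity that [15, Theorem 6.4] obtains for a subsequence of the explicit method holds at all accumulation points of the implicit one.

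## 5 Necessity of the Assumptions

We use one family of test problems here and in Section 6. For $c\in\mathbb R^2$ and $\eta>0$, let $T(c,\eta)$ be problem (1) with $x=(x_0,\dots,x_m)$ and

$$
F_i=y_i-\sqrt2\,x_i,\qquad g=\frac1\eta-x_0,\qquad f=-\eta x_0+\sum_{i=1}^m(c_1y_i+c_2F_i).
$$

We always start with $x_0=0$ and $w=F(x,y)$. The latter equation then holds at all iterates, so

$$
f=-\eta x_0+\sum_i c^Tv_i,\qquad \|d\|^2=dx_0^2+\sum_i dv_i^TM\,dv_i .
$$

Here $M$ has eigenvalue $2$ on $(1,-1)$ and eigenvalue $1$ on $(1,1)$. If $W=I$, $\rho>\eta$ and $x_0\le1/\eta$, the solution of (5) has $\xi=0$, $dx_0=\min\{\eta,1/\eta-x_0\}$ and

$$
c+M\,dv_i+\lambda_i\nabla\phi(v_i)=0,\qquad \phi(v_i)+\nabla\phi(v_i)^Tdv_i=0. \tag{12}
$$

The multipliers of $g\ge0$ and $F_i-w_i=0$ are $\eta-dx_0$ and $dw_i+\lambda_i\,\partial\phi(v_i)/\partial w_i$.

Gradient descent is known to jam on simple piecewise linear functions [1]. The next theorem produces this behaviour from any kink in $\Omega$.

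**Theorem 5.1** *Let $\phi$ satisfy (A1), be positively homogeneous, and violate (A2). Let $\sigma\in(0,1)$. There are $c,\eta,\rho_{-1}$ and a neighborhood $\mathcal N$ of $0\in\mathbb R^2$ with the following property.*

*Apply the algorithm to $T(c,\eta)$ with $m=1$, $W_k=I$ and $v^0\in\mathcal N$. Use any step sizes in $(0,1]$ that satisfy (7), with every $v^k$ a point of $\Omega$ at which $\phi$ is differentiable. Then (B1)–(B4) hold, and $u^k$ converges to a point that is not generalized stationary.*

**Proof.** Let $Z=\partial\phi(0)$. Then $z^Tv\le\phi(v)$ for all $z\in Z$, and $\partial\phi(v)$ consists of those $z\in Z$ for which equality holds.

Choose $\bar v\in\Omega$ and distinct $\zeta_1,\zeta_2\in\partial\phi(\bar v)$. They are linearly independent, since both have inner product $\phi(\bar v)>0$ with $\bar v$. Let $C$ be the open cone $\{a\zeta_1+b\zeta_2:a,b>0\}$.

Let $z=\nabla\phi(v)$ with $v\in\Omega$. We show that the line $\mathbb Rz$ misses $C$. Suppose $z=a\zeta_1+b\zeta_2$ with $a,b>0$. From $z^T\bar v\le\phi(\bar v)$ we get $a+b\le1$. Then

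$$0<\phi(v)=a\,\zeta_1^Tv+b\,\zeta_2^Tv\le(a+b)\phi(v)\le\phi(v).$$

Equality throughout puts both $\zeta_1$ and $\zeta_2$ in $\partial\phi(v)$, which is impossible. Also $-z\notin C$, because $z\neq 0$ and both $z$ and $C$ lie in the nonpositive quadrant.

Put $c=-(\zeta_1+\zeta_2)/2$, and let $\gamma_0>0$ be the distance from $-c$ to the complement of $C$. By (12), $\|M\,dv\|\ge\gamma_0$. Hence $\Delta_k\ge\gamma_0^2/2$. Choose $\eta^2=\sigma\gamma_0^2/4$.

The set $Z$ is compact and excludes $0$, since $z^T(1,1)\le\phi(1,1)<0$ on $Z$. By (12), directions and multipliers are therefore uniformly bounded when $0<\phi(v)\le1$. Choose $\rho=\rho_{-1}\ge2$ larger than this bound and than $\eta$. Since $-c\in Z$,

$$E(v):=c^Tv+\rho\phi(v)\ge\phi(v)>0\qquad\text{on }\Omega .$$

Let $\mathcal N=\{v:E(v)<1/2\}$. As long as $v^k\in\mathcal N$ and $x_0^k\le1/\eta$, the penalty parameter is unchanged and $\Theta_k=E-\eta x_0$. So (7) gives

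$$
E(v^{k+1})-E(v^k)\le t_k\big(\eta^2-\sigma\gamma_0^2/2\big)=-\eta^2t_k .
$$

By induction this holds for all $k$, with $\sum t_k\le1/(2\eta^2)$ and $x_0^k\le1/(2\eta)$.

The directions are bounded, so $u^k$ converges. At the limit $g>0$, and the $x_0$-component of the stationarity equation would read $-\eta=0$. Condition (B4) holds by the proof of Corollary 4.3(ii), which does not use (A2). ∎

**Remark.** Step sizes as in the theorem always exist. All small $t$ satisfy (7). The kinks of $\phi$ lie on countably many rays, so they exclude only countably many small $t$.

The starting condition cannot simply be dropped either.

**Example 5.2** Minimize $2x$ subject to $x\ge-2$ and $0\le y-x\perp y\ge0$. Use $\phi_{\rm FB}$, $W_k=I$, $\rho_{-1}=3$, and the Armijo rule with $\bar t=1$ and $\tau=1/2$, omitting the test for $D$.

At a feasible point $(x,y,w)=(s,s,0)$ with $s>0$, the QP gives $d=(-1,-1,0)$ and equality multipliers $\pm1$. A step of size $t$ changes the merit function by $-2t+6\max\{t-s,0\}$. If $s=\frac23 4^{-k}$, every $t\ge4^{-k}$ is rejected. The step $t=\frac12 4^{-k}$ is accepted and replaces $s$ by $s/4$.

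So from $s=2/3$ the iterates converge to the origin. There $\pi=2$ and $\nu=-2$, so the limit is not C-stationary.

## 6 Iteration Bounds

### 6.1 Upper Bounds

We return to (2) and add a quantitative form of (A2).

**(A3)** There is $\kappa>0$ such that $\phi(v+s)-\phi(v)-\nabla\phi(v)^Ts\le\kappa\|s\|^2/\phi(v)$ for all $v\in\Omega$ and $s\in\mathbb R^2$.

We also consider a *damped method*. With $\theta_i=\min\{1,\phi(v_i)\}$, it linearizes the last constraints of (2) as

$$
\theta_i\phi(v_i)+\nabla\phi(v_i)^Tdv_i=0, \tag{13}
$$

and it uses $\Delta_k=(d^k)^TW_kd^k+\sum_i\theta_i^2$. For the undamped method we put $\theta_i=1$ in (13) and leave $\Delta_k$ as before.

We stop when $\Delta_k\le\varepsilon^2$, where $0<\varepsilon<1$. By (6), the gradient of the Lagrangian at $u^k$ then has norm at most $\sqrt\beta\,\varepsilon$. If $\xi^k=0$ and the derivatives and multipliers are bounded, the feasibility and complementarity residuals are $O(\varepsilon)$ as well.

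The following conditions concern the first $K$ iterations.

**(C1)** For $k<K$, the QP is feasible, $\xi^k=0$ and $\|\lambda^k\|_\infty\le\rho:=\rho_{-1}$. For the damped method, $\|\lambda^k\|_\infty\le\rho-1$.

**(C2)** There is $L>0$ such that, for $k<K$ and $t\in[0,1]$, the terms of $R_k(u^k,td^k)$ arising from $f$, $g$ and $F$ total at most $Lt^2\|d^k\|^2$.

**(C3)** $f(u^k)\ge f_*$ for $k\le K$.

For the undamped method, (B2) gives (C1) once the last penalty update has passed. Condition (C2) holds when $\nabla f$, $g'$ and $F'$ are Lipschitz. Under (C1) we write $\Theta$ for $\Theta_k$ and put

$$
G=\Theta(u^0)-f_*,\qquad \Lambda=\sum_{i=1}^m\log\frac{G}{m\rho\,\phi(v_i^0)},
$$

$$
t_*=\min\Big\{\bar t,\frac{(1-\sigma')\alpha}{2L}\Big\},\qquad \gamma=\frac{(1-\sigma')^2\alpha}{4\kappa\rho^2}.
$$

Let $S=m/\varepsilon^2$ for the undamped method and $S=\sqrt m/\varepsilon$ for the damped method.

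**Theorem 6.1** *Suppose (A1)–(A3), (B1) and (C1)–(C3) hold, and the Goldstein rule is used. If $\Delta_k>\varepsilon^2$ for all $k<K$, then*

$$
K\le\frac{G}{\sigma t_*\varepsilon^2}+\frac1{\log(1+\gamma\varepsilon^2)}\Big(\Lambda+\frac{GS}{\sigma(1-\bar t)}\Big). \tag{14}
$$

*For fixed constants, this is $O(m\varepsilon^{-4}+\Lambda\varepsilon^{-2})$ without damping and $O(\sqrt m\,\varepsilon^{-3}+\Lambda\varepsilon^{-2})$ with damping.*

The proof shows that the curvature which causes a short step also adds to the residuals. We measure this with the potential $P_k=\sum_i\log\phi(v_i^k)$.

**Proof.** Fix $k<K$, drop the iteration index and write $\phi_i=\phi(v_i)$.

We first check (10) for the damped method. Put $\theta_j=1$ for the rows $F-w$ of $h$. The optimality conditions give

$$\nabla f^Td=-d^TWd-\lambda_g^Tg+\sum_j(\lambda_h)_j\theta_jh_j .$$

With $\ell$ as in Lemma 4.1, condition (C1) yields

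$$
\ell(d)-\ell(0)=\nabla f^Td-\rho\|g_-\|_1-\rho\sum_j\theta_j|h_j|\le-d^TWd-\sum_i\theta_i\phi_i\le-\Delta .
$$

So (10) holds for both methods. Summing (7) gives

$$
\sum_{k<K}t_k\Delta_k\le G/\sigma. \tag{15}
$$

Hence at most $G/(\sigma t_*\varepsilon^2)$ iterations have $t_k\ge t_*$. Call the other iterations *short*.

Let $Q_i=\phi(v_i+t\,dv_i)-\phi_i-t\nabla\phi(v_i)^Tdv_i\ge0$. By (13),

$$
\phi(v_i+t\,dv_i)=(1-t\theta_i)\phi_i+Q_i\ge(1-t\theta_i)\,\phi_i\,(1+Q_i/\phi_i).
$$

For both methods $\sum_i\theta_i\le S\Delta$. In the damped case this follows from $\sum_i\theta_i\le\sqrt{m\Delta}$ and $\Delta>\varepsilon^2$. Taking logarithms, we obtain

$$
P_{k+1}-P_k\ge-\frac{S\,t\Delta}{1-\bar t}+\log\Big(1+\sum_i\frac{Q_i}{\phi_i}\Big). \tag{16}
$$

In a short iteration (8) holds, and $Lt\|d\|^2\le(1-\sigma')\Delta/2$. So (10) and (C2) give

$$\rho\sum_iQ_i\ge\tfrac12(1-\sigma')\,t\Delta .$$

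On the other hand, the Cauchy–Schwarz inequality and (A3) give

$$
\Big(\sum_iQ_i\Big)^2\le\Big(\sum_i\frac{Q_i}{\phi_i}\Big)\Big(\sum_iQ_i\phi_i\Big)\le\frac{\kappa t^2\Delta}{\alpha}\sum_i\frac{Q_i}{\phi_i}.
$$

Therefore $\sum_iQ_i/\phi_i\ge\gamma\Delta>\gamma\varepsilon^2$ in every short iteration, however small its step is.

Finally, $\rho\sum_i\phi(v_i^K)\le\Theta(u^K)-f(u^K)\le G$. Concavity of the logarithm gives $P_K-P_0\le\Lambda$. Summing (16) and using (15) bounds the number of short iterations by the second term of (14). ∎

### 6.2 Sharpness and the Role of the Line Search

**Proposition 6.2** *Fix $\sigma,\sigma',\bar t$, and let $\phi=\phi_{\rm FB}$. For either method, any $m$, and sufficiently small $\sqrt m\,\varepsilon$, there is a run with admissible Goldstein steps on a problem $T(c,\eta)$ with the following properties. The hypotheses of Theorem 6.1 hold with $W_k=I$, $\rho=3$, $L=1$, $G\le2$ and $\Lambda=O(S)$, and $K$ is at least a positive constant times $S/\varepsilon^2$. The constants do not depend on $m$ or $\varepsilon$.*

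**Proof.** Use the coordinates $p=(y_i-w_i)/\sqrt2$ and $q=(y_i+w_i)/\sqrt2$ for each pair. Then $\phi=\sqrt{p^2+q^2}-\sqrt2q$ and $M=\operatorname{diag}(2,1)$. Choose $c$ so that $c^Tv_i=q$, and let $\eta^2=2\sigma\varepsilon^2$.

For a small angle $\omega>0$, put $\lambda=1/(\sqrt2+\cos\omega)$ and place every pair at

$$(p,q)=r(\pm\sin\omega,-\cos\omega).$$

There $\phi=r(1+\sqrt2\cos\omega)$ and $\nabla\phi=(\pm\sin\omega,-1/\lambda)$. Choose $r$ so that $\theta_i\phi=\frac12\lambda\sin^2\omega$. Then (13) and the first equation of (12) are solved by

$$dq=0,\qquad dp=\mp\tfrac12\lambda\sin\omega,\qquad\lambda_i=\lambda.$$

All multipliers are less than $2$ in absolute value. The step size $t=4r/\lambda$ changes the sign of $p$ and leaves $q$ fixed.

While $x_0\le1/\eta-\eta$, we have $dx_0=\eta$. Then $\Delta-\eta^2$ equals $\frac m2\lambda^2\sin^2\omega$ without damping and $\frac m2(\lambda^2+\lambda)\sin^2\omega$ with damping. Choose $\omega$ so that $\Delta=2\varepsilon^2$. Then $\omega$ has exact order $\varepsilon/\sqrt m$. In both cases $r$ and $t$ have exact order $1/S$, so $t\le\bar t$.

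Each step changes $\Theta$ by $-t\eta^2=-\sigma t\Delta$, so (7) and (8) hold. The oscillation lasts for at least $K=\lfloor(\eta^{-2}-1)/t\rfloor$ iterations, which has order $S/\varepsilon^2$.

We may take $f_*=f(u^0)-1$. This gives $G=1+3m\phi\le2$ and $\Lambda=m\log(1+1/(3m\phi))\le1/(3\phi)=O(S)$. ∎

Theorem 6.1 is false for the Armijo rule, which may stop short of a corner without gaining any residual from it.

**Example 6.3** Apply the undamped method to $T(0,\eta)$ with $m=2$, $\phi_{\rm FB}$, $\eta\le1/10$, $\rho=1$ and $\tau=1/2$. Fix $t=\bar t\,2^{-j}$ with $j\ge1$, and put $a=t\eta/4$. Suppose $x_0\le1/\eta-\eta$ and

$$
\{y_1,y_2\}=\{a,3a\},\qquad 0<\phi(v_i)\le a^2\quad(i=1,2). \tag{17}
$$

Define $d$ by $dx_0=\eta$, by $dy_i=\eta/2$ where $y_i=a$, by $dy_i=-\eta/2$ where $y_i=3a$, and by the linearized equations.

For each pair we have $w<0$ and $|w|\le\phi$. The partial derivatives satisfy $|\phi_y|\le w^2/(2y^2)\le\phi/2$ and $|\phi_w|\ge1$. Hence $|dw|\le2\phi\le\eta/8$, and $\|d\|^2\le3\eta^2$.

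Let $e_0$ be the unit vector of the $x_0$-coordinate, and choose

$$W=I-dd^T/\|d\|^2+e_0e_0^T.$$

On the span of $d$ and $e_0$, this matrix has trace $2$ and determinant $\eta^2/\|d\|^2$. So its eigenvalues lie in $[1/6,2]$. Since $Wd=-\nabla f$, the vector $d$ solves the QP with zero multipliers, and $\Delta=\eta^2$.

A trial step $s\in[2t,1]$ makes one $y_i$ at most $-s\eta/8$. Since $\phi(y,w)\ge-y$, the merit function changes by at least $-s\eta^2+s\eta/8-2a^2>0$. Such a step is rejected.

The step $t$ exchanges $y_1$ and $y_2$. Each new pair $v^+$ lies in $\Omega$, so $-3\phi\le w^+<0$. Therefore

$$
Q=\|v^+\|-\frac{v^Tv^+}{\|v\|}\le\frac{(w^+)^2}{2y^+}+\frac{y^+w^2}{2y^2}\le\frac{6\phi^2}{a}\le t\phi .
$$

Thus $\phi(v^+)\le\phi(v)$, the step is accepted, and (17) persists. The method takes at least $\lfloor(\eta^{-2}-1)/t\rfloor$ iterations with $\Delta=\eta^2$.

Now let $\eta=2\varepsilon$, let $t$ be the largest grid value below $\exp(-\varepsilon^{-2})$, and start with $\phi(v_i^0)=a^2$. This start is exponentially close to feasibility, but $\Lambda=O(\varepsilon^{-2})$, so the right side of (14) is still $O(\varepsilon^{-4})$. The Armijo rule needs more than $\exp(\varepsilon^{-2})$ iterations.

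## 7 Examples of NCP Functions

The following examples cover all the NCP functions treated in [15].

**Example 7.1** For $\chi\in(-2,2)$, let $\|(a,b)\|_\chi=\sqrt{a^2+b^2+\chi ab}$, with associated inner product $\langle\cdot,\cdot\rangle_\chi$. The Kanzow–Kleinmichel function [16] is $\phi(a,b)=\|(a,b)\|_\chi-a-b$, and $\chi=0$ gives $\phi_{\rm FB}$. It satisfies (A1) and (A2).

By the Cauchy–Schwarz inequality, its partial derivatives are nonpositive and vanish only on a positive half-axis. So both are negative on $\Omega$, as Corollary 4.3(i) requires for $P_0$ problems.

From $2\|v\|_\chi\|v+s\|_\chi\le\|v\|_\chi^2+\|v+s\|_\chi^2$ we obtain

$$
\phi(v+s)-\phi(v)-\nabla\phi(v)^Ts\le\frac{\|s\|_\chi^2}{2\|v\|_\chi}\le\frac{\|s\|^2}{\|v\|_\chi}.
$$

Also $\phi(v)\le\kappa\|v\|_\chi$ with $\kappa=1+2/\sqrt{2+\chi}$. So (A3) holds with this $\kappa$.

After a full undamped step, the new pair $v^+$ satisfies $\nabla\phi(v)^Tv^+=0$ and $\phi(v^+)=\|v^+\|_\chi-\langle v,v^+\rangle_\chi/\|v\|_\chi$. If $\phi(v^+)=0$, then $v^+=sv$ for some $s\ge0$, and $s\phi(v)=0$. So the test for $D$ fails only when $v^+=0$.

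**Example 7.2** The function $\phi(a,b)=-2\min\{a,b\}$ satisfies (A1) and is positively homogeneous. It has a kink along the negative diagonal, so Theorem 5.1 applies. Its smoothing $\psi=\sqrt{(a-b)^2+\mu^2}-a-b$ is covered by Corollary 4.4.

**Example 7.3** The function $\chi\phi_{\rm FB}(a,b)-(1-\chi)\max\{a,0\}\max\{b,0\}$ of [4], with $\chi\in(0,1)$, is not convex. However, it equals $\chi\phi_{\rm FB}$ on $\Omega$ and is nonpositive elsewhere. It therefore generates the same iterates as $\chi\phi_{\rm FB}$, and Corollary 4.3 and Theorem 6.1 apply to them.

## 8 Concluding Remarks

For convex, positively homogeneous NCP functions, differentiability outside the quadrant is exactly the condition under which SQP, started outside the quadrant, is globally convergent without smoothing. The equation $e^\mu-1=0$ in implicit smooth SQP is another instance of the same mechanism.

C-stationarity cannot be strengthened in general. On $T(c,\eta)$ with $c=-(1,1)$, $\phi_{\rm FB}$ and $W_k=I$, a pair started on the negative diagonal stays there by symmetry. It approaches the origin, where the objective decreases along both axes.

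Our bounds count quadratic programs rather than function evaluations, and they rely on (B1). We have not studied practical performance, or Hessian approximations that follow the unbounded curvature of $\phi$. It also remains open whether the Armijo rule admits a bound like (14) when $W_k$ is constant.

## References

[1] A. Asl and M.L. Overton, *Analysis of the gradient method with an Armijo–Wolfe line search on a class of non-smooth convex functions*, Optim. Methods Softw., 35 (2020), pp. 223–242.

[2] M. Benko and H. Gfrerer, *An SQP method for mathematical programs with complementarity constraints with strong convergence properties*, Kybernetika, 52 (2016), pp. 169–208.

[3] J.V. Burke and S. Xu, *A non-interior predictor-corrector path following algorithm for the monotone linear complementarity problem*, Math. Programming, 87 (2000), pp. 113–130.

[4] B. Chen, X. Chen and C. Kanzow, *A penalized Fischer–Burmeister NCP-function*, Math. Programming, 88 (2000), pp. 211–216.

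[5] F.H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.

[6] A.R. Conn, N.I.M. Gould and Ph.L. Toint, *Trust-Region Methods*, SIAM, Philadelphia, 2000.

[7] F.E. Curtis and M.L. Overton, *A sequential quadratic programming algorithm for nonconvex, nonsmooth constrained optimization*, SIAM J. Optim., 22 (2012), pp. 474–500.

[8] F. Facchinei, H. Jiang and L. Qi, *A smoothing method for mathematical programs with equilibrium constraints*, Math. Programming, 85 (1999), pp. 107–134.

[9] A. Fischer, *A special Newton-type optimization method*, Optimization, 24 (1992), pp. 269–284.

[10] R. Fletcher, S. Leyffer, D. Ralph and S. Scholtes, *Local convergence of SQP methods for mathematical programs with equilibrium constraints*, SIAM J. Optim., 17 (2006), pp. 259–286.

[11] M. Fukushima, Z.-Q. Luo and J.S. Pang, *A globally convergent sequential quadratic programming algorithm for mathematical programs with linear complementarity constraints*, Comput. Optim. Appl., 10 (1998), pp. 5–34.

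[12] A.A. Goldstein, *On steepest descent*, SIAM J. Control, 3 (1965), pp. 147–151.

[13] S.P. Han, *A globally convergent method for nonlinear programming*, J. Optim. Theory Appl., 22 (1977), pp. 297–309.

[14] K. Hotta and A. Yoshise, *Global convergence of a class of non-interior point algorithms using Chen–Harker–Kanzow–Smale functions for nonlinear complementarity problems*, Math. Programming, 86 (1999), pp. 105–133.

[15] H. Jiang and D. Ralph, *Smooth SQP methods for mathematical programs with nonlinear complementarity constraints*, SIAM J. Optim., 10 (2000), pp. 779–808. Numbering refers to the manuscript revised in January 2000.

[16] C. Kanzow and H. Kleinmichel, *A new class of semismooth Newton-type methods for nonlinear complementarity problems*, Comput. Optim. Appl., 11 (1998), pp. 227–251.

[17] M. Kojima, N. Megiddo and S. Mizuno, *A primal-dual infeasible-interior-point algorithm for linear programming*, Math. Programming, 61 (1993), pp. 263–280.

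[18] S. Lämmel and V. Shikhman, *Solving mathematical programs with complementarity constraints by disjunctive regularizations*, arXiv:2605.29757, 2026.

[19] S. Leyffer, *Complementarity constraints as nonlinear equations: Theory and numerical experience*, in Optimization with Multivalued Mappings, S. Dempe and V. Kalashnikov, eds., Springer, New York, 2006, pp. 169–208.

[20] Z.-Q. Luo, J.S. Pang and D. Ralph, *Mathematical Programs with Equilibrium Constraints*, Cambridge University Press, 1996.

[21] A. Nurkanović and S. Leyffer, *A globally convergent method for computing B-stationary points of mathematical programs with equilibrium constraints*, arXiv:2501.13835, 2025.

[22] L. Qi, D. Sun and G. Zhou, *A new look at smoothing Newton methods for nonlinear complementarity problems and box constrained variational inequalities*, Math. Programming, 87 (2000), pp. 1–35.

[23] R.T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

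[24] H. Scheel and S. Scholtes, *Mathematical programs with complementarity constraints: Stationarity, optimality, and sensitivity*, Math. Oper. Res., 25 (2000), pp. 1–22.

[25] J. Wang, A. Themelis and P. Patrinos, *A smoothed augmented Lagrangian method for mathematical programs with vertical complementarity constraints*, arXiv:2610.18048, 2026.

[26] M. Xu, J.J. Ye and L. Zhang, *Smoothing SQP methods for solving degenerate nonsmooth constrained optimization problems with applications to bilevel programs*, SIAM J. Optim., 25 (2015), pp. 1388–1410.
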